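# Nonparametric Truncated Panel Regression with Light-Tailed Errors of Unknown Distribution: Minimax Rates and an Identification Threshold

Claude

*Autonomous unpublished manuscript*

### Abstract

Each unit is measured twice, the two outcomes share an additive unobserved effect, and the unit is sampled only if both outcomes exceed a known bound. Given the regressors, the effect is independent of the errors. The joint law of the errors is unknown: they may be heteroskedastic, asymmetric, nonstationary and serially dependent. We assume that the conditional laws have $p+1$ derivatives in the $d$ regressors, with tail-weighted bounds, that the upper tail of the effect is of Weibull type with index $\alpha>1$, and that the error tails are at most of this type, with relative scale $\lambda$. We estimate the difference of the two regression functions and its partial derivatives at a point. When $\lambda$ is below a positive constant, and in particular for bounded errors, the minimax risk for a derivative of order $j\le p$ has the exact order $n^{-(p+1-j)/(2p+2+d)}$, the same as without truncation. When $\alpha\ge2$, which includes Gaussian tails, a polynomial rate is attainable for every $\lambda<1$. Its exponent must vanish as $\lambda\uparrow1$, and identification fails for $\lambda>1$.

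**Key words:** Nonparametric Truncated Regression, Panel Data, Minimax Rate, Identification.

**JEL Classification:** C14, C23, C24

## 1 Introduction

We consider the estimation of marginal effects when the dependent variable is seen only on one side of a known bound. Such data arise when units are sampled on their outcome, and in the regression of efficiency scores on environmental variables (Simar and Wilson, 2007).

Park, Simar and Zelenyuk (2006) set out to free this problem from parametric assumptions. Their local likelihood estimator of order $p$ attains the rate $n^{-(p+1-j)/(2p+2+d)}$ for the $j$th derivatives of the regression function. It still requires the error distribution to be known up to a shape parameter. They leave the panel data case as an open direction.

In a cross-section, some restriction on the shape of the errors is unavoidable, since the unseen lower tail can move the mean freely. Lewbel and Linton (2002) and Chen (2010) take the error to be independent of the regressors, and Chen *et al.* (2018) allow a location-scale form. Powell (1986) assumes symmetry. Khan and Lewbel (2007) allow general heteroskedasticity in a linear model, but need an observed special regressor with large support.

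For truncated panels, the closest work is Honoré (1992), whose trimming argument rests on exchangeability of the errors in the two periods. See Chetverikov *et al.* (2026) for recent theory of its censored version. Exchangeability fails as soon as the error variance depends on the current regressors. For nonstationary censored panels, Khan *et al.* (2016) characterize identified sets. Without truncation, Evdokimov (2010) handles unknown error laws through the lemma of Kotlarski (1967).

This paper shows that two observations per unit can replace these shape restrictions by a comparison of tails. We require the individual effect to be conditionally independent of the errors and the conditional laws to be smooth in the regressors. The effect has an upper tail of Weibull type with index $\alpha>1$, and $\lambda$ bounds the ratio of the tail scale of the errors to that of the effect. The target is the difference between the regression functions of the two periods. We obtain three results.

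1. If $\lambda$ is at most a positive constant $\lambda_0$, the target and its derivatives can be estimated at the optimal rate for untruncated regression (Stone, 1980), without even a logarithmic loss.
2. If $\alpha\ge2$, the same estimator converges at a polynomial rate for every $\lambda<1$.
3. The attainable exponent tends to zero as $\lambda\uparrow1$, and the target is not identified when $\lambda>1$.

The effect acts as a special regressor, although it is unobserved and its distribution is unknown. Identification from large support typically slows convergence (Andrews and Schafgans, 1998; Khan and Tamer, 2010), which makes the first result unexpected. Our model and Honoré's are not nested, since he allows the errors to depend on the effect and needs no tail comparison.

Three ideas are borrowed. We eliminate the effect by the cross-relation used in blind channel identification (Xu *et al.*, 1995). Our two analytic lemmas are quantitative relatives of the Titchmarsh-type theorems for half-lines of Ostrovskii (1985), surveyed by Ostrovskii and Ulanovskii (1993), and the second uses a Phragmén–Lindelöf argument in the style of Hardy (1933). Finally, we check residuals at many bandwidths at once, as in Nemirovski (2000) and Davies and Kovac (2001).

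Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The regularity conditions and all proofs are in Section 6.

## 2 Multiscale Local Polynomial Estimation

### 2.1 The Model

Before truncation,
$$Y_t=f_t(X)+A+\varepsilon_t,\qquad E(\varepsilon_t\mid X)=0,\qquad t=1,2. \tag{2.1}$$
The vector $X\in[-1,1]^d$, $d\ge1$, collects the regressors of both periods. The law of the effect $A$ may depend on $X$, and $A$ is independent of $(\varepsilon_1,\varepsilon_2)$ given $X$. We observe $n$ independent draws $(X_i,Y_{i1},Y_{i2})$ from the conditional law given that both outcomes exceed a known bound. Absorbing the bound in $A$, we take it to be zero.

A function of $X$ common to both periods can be moved into $A$. The target is therefore
$$\theta(x)=f_1(x)-f_2(x),$$
together with its derivatives $\nabla^k\theta$ at the interior point $x=0$. Here $k$ is a multi-index of order $|k|\le p$. If $X=(X^{(1)},X^{(2)})$ and $f_t$ depends only on $X^{(t)}$, the derivatives of $\theta$ give all the marginal effects in both periods.

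Put $U_t=f_t(X)+\varepsilon_t$, $U=(U_1,U_2)$, and
$$D=Y_1-Y_2=U_1-U_2,\qquad V=\min(U_1,U_2),\qquad W=\min(Y_1,Y_2)=A+V.$$
Then $\theta(x)=E(D\mid X=x)$ before truncation, and a unit is sampled when $W>0$.

Fix $\alpha>1$, let $\rho=\alpha/(\alpha-1)$, and define the conjugate functions
$$\Lambda(a)=a_+^\alpha/\alpha,\qquad \Lambda^*(t)=|t|^\rho/\rho .$$
For points $x$ and $u$, $|\cdot|$ denotes the maximum norm. Our tail conditions imply
$$\Gamma^{-1}e^{-\Lambda(a)}\le P(A>a\mid X)\le\Gamma e^{-\Lambda(a/K)},\qquad E\big(e^{\Lambda(|U|/\lambda)}\mid X\big)\le\Gamma, \tag{2.2}$$
for constants $K>1$, $\lambda>0$ and $\Gamma\ge1$. The first inequality fixes the unit of measurement, so $\lambda$ is the tail scale of the errors relative to that of the effect. We write $\mathcal M=\mathcal M(d,p,\alpha,K,\lambda,\Gamma)$ for the class of models satisfying (A1)–(A4) of Section 6.1. These conditions extend the upper bounds in (2.2) to $p+1$ derivatives in $x$.

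### 2.2 The Estimator

Let $\lambda<1$, and let $\mathcal H$ be the Hilbert space of pairs $\phi=(\phi_0,\phi_1)$ of functions on $(0,\infty)$ with
$$\|\phi\|^2=\int_0^\infty\{\phi_0(y)^2+\phi_1(y)^2\}\,e^{\Lambda(y/(4K))}\,dy .$$
We use the $\mathcal H$-valued responses $T_i(y)=(1,D_i)\,I(W_i>y)$. Each model in $\mathcal M$ determines their regression function in the sample, $S(x)=E(T_i\mid X_i=x)$.

Put $s=p+1$, $h=n^{-1/(2s+d)}$, and
$$b_m=2^mh,\qquad e_m=(nb_m^d)^{-1/2},\qquad m=0,\dots,\bar m,$$
where $\bar m$ is the largest integer with $b_{\bar m}\le n^{-1/(2s+d+1)}$. Given values attached to the sample points, let $\Pi_m$ return the least squares polynomial of degree $p$ fitted to those with $|X_i|\le b_m$. If the fit is not unique, take the coefficients of minimum norm. Write $\|\phi\|_m=\sup_{|x|\le b_m}\|\phi(x)\|$.

For a candidate model with regression function $\tilde S$, define
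$$Q_n(\tilde S)=\max_{0\le m\le\bar m}\frac{\big\|\Pi_m\{T_i-\tilde S(X_i)\}\big\|_m}{(m+1)\,e_m}. \tag{2.3}$$
Choose a model in $\mathcal M$ whose criterion is within $1$ of the infimum over $\mathcal M$, and let $\hat\theta$ be its function $\theta$. The candidates $\tilde S$ lie in the separable space $C([-1,1]^d,\mathcal H)$. Taking the first acceptable member of a fixed dense sequence therefore makes the choice measurable.

## 3 Theoretical Properties

Fix $d\ge1$, $p\ge0$, $\alpha>1$, $K>1$ and a multi-index $k$ with $|k|=j\le p$. Let
$$\mathcal R_n=\inf_{\hat t}\ \sup_{\mathcal M}\ E\,\big|\hat t-\nabla^k\theta(0)\big|$$
be the minimax risk. The positive constants $c$ and $C$ do not depend on $n$.

### 3.1 Light Error Case

**Theorem 3.1.** *There is $\lambda_0\in(0,1)$, depending only on $(d,p,\alpha,K)$, such that under (A1)–(A4), for every $\lambda\le\lambda_0$ and every $\Gamma$,*
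$$\sup_{\mathcal M}E\,\big|\nabla^k\hat\theta(0)-\nabla^k\theta(0)\big|\le C\,n^{-(p+1-j)/(2p+2+d)} .$$
*Conversely, for every $\lambda>0$ and all sufficiently large $\Gamma$, we have $\mathcal R_n\ge c\,n^{-(p+1-j)/(2p+2+d)}$.*

This is the rate that local likelihood attains when the error family is known. Because $\lambda_0$ does not depend on $\Gamma$, the theorem restricts only the far tails. The error variance and the truncated fraction may both be large, and they affect only $C$.

### 3.2 Comparable Tail Case

**Theorem 3.2.** *Let $\alpha\ge2$ and $\lambda<1$. Under (A1)–(A4), $\theta$ is identified in $\mathcal M$. Moreover, there is $\gamma>0$, depending only on $(d,p,\alpha,K,\lambda)$, such that for every $\Gamma$*
$$\sup_{\mathcal M}E\,\big|\nabla^k\hat\theta(0)-\nabla^k\theta(0)\big|\le C\,n^{-\gamma}.$$

The next theorem shows that the constant $1$ cannot be improved.

**Theorem 3.3.** *Let $\alpha>1$.*

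*(a) If $\lambda\le1$ and $\gamma>\{(\lambda^{-\rho}-1)/2\}^{\alpha-1}$, then for all sufficiently large $\Gamma$ we have $\mathcal R_n\ge c\,n^{-\gamma}$ for large $n$.*

*(b) If $\lambda>1$ and $\Gamma$ is sufficiently large, then $\mathcal M$ contains two models that give the same law of the data and different values of $\nabla^k\theta(0)$.*

Thus, for $\alpha\ge2$, a polynomial rate with an exponent free of $\Gamma$ exists if and only if $\lambda<1$. Part (a) also shows that the rate of Theorem 3.1 is lost before $\lambda$ reaches $1$. So all three regimes occur: no loss of rate, a slower polynomial rate, and no identification.

## 4 Examples

In both examples, all parameter functions have $p+1$ continuous derivatives and all scale functions are positive.

### 4.1 Example 1. Location-Scale Errors of Unknown Shape

Let $A$ satisfy (A3), and let $\varepsilon_t=\tau_t(X)\eta_t$. Suppose that $(\eta_1,\eta_2)$ is independent of $(A,X)$ and has an unknown, compactly supported density with $p+1$ continuous derivatives. Then (A4) holds for every $\lambda>0$ with a suitable $\Gamma$, so Theorem 3.1 applies. The components $\eta_1,\eta_2$ may be skewed, dependent and differently distributed. If $\alpha<2$, the same conclusion holds for nondegenerate bivariate normal $(\eta_1,\eta_2)$.

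### 4.2 Example 2. Normal Effects and Normal Errors

Given $X=x$, let $A$ be normal with standard deviation $\sigma(x)$, and let the errors be nondegenerate bivariate normal with standard deviations $\tau_t(x)$. If $\max_{t,x}\tau_t(x)<\min_x\sigma(x)$, then after a change of units the model satisfies (A2)–(A4) with $\alpha=2$ and some $\lambda<1$. Theorem 3.2 applies, although the estimator makes no use of normality. For uncorrelated errors of equal constant variance and constant $\sigma$, the condition says that the conditional correlation of the two untruncated outcomes exceeds $1/2$.

## 5 Concluding Remarks

Under conditional independence, smoothness and sufficiently light error tails, two observations per unit remove the need to specify the error distribution, at no cost in rate. The upper bounds also apply to censored panels, by discarding pairs with a censored component. Their proofs use only that $D$ is an observed function of $U$ bounded by $C(1+|U|)$. Replacing $D$ by $I(D\le t)$ therefore gives the same upper bounds for the conditional distribution function of the untruncated change $Y_1-Y_2$ at $t$.

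Several questions remain. The value of $\lambda_0$ given by the proof is very small, and we have not determined the best exponent between $\lambda_0$ and $1$. For $1<\alpha<2$ we know only that the identification threshold lies in $[\lambda_0,1]$. The estimator uses the constants of the class and solves an infinite-dimensional optimization problem. We provide neither an algorithm nor a limit distribution.

## 6 Regularity Conditions and Proofs

### 6.1 Regularity Conditions

Recall that $s=p+1$. The operator $\nabla$ always acts on $x$. Conditions (A2)–(A4) concern the laws before truncation.

**(A1)** The sampled regressors have a density on $[-1,1]^d$ lying between $\Gamma^{-1}$ and $\Gamma$.

**(A2)** $A$ and $U$ are independent given $X$.

**(A3)** $F(a|x)=P(A>a\mid X=x)$ is $s$ times continuously differentiable in $x$, and for all real $a$, all $x$ and $0\le|k|\le s$,
$$F(a|x)\ge\Gamma^{-1}e^{-\Lambda(a)},\qquad|\nabla^kF(a|x)|\le\Gamma e^{-\Lambda(a/K)} .$$

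**(A4)** Given $X=x$, $U$ has a density $q(u|x)$ with respect to some $\sigma$-finite measure $\nu$ that does not depend on $x$. It is $s$ times continuously differentiable in $x$, with $|\nabla^kq(u|x)|\le\bar q(u)$ for $0\le|k|\le s$, where
$$\int(1+|u|)\,e^{\Lambda(|u|/\lambda)}\,\bar q(u)\,\nu(du)\le\Gamma .$$

In the proofs of the upper bounds, $\lambda<1$, and the constants $c,C$ are uniform over $\mathcal M$.

### 6.2 The Cross-Relation

Let $\pi(x)=P(W>0\mid X=x)$. By (A4), $P(|U|\le2\Gamma\mid X)\ge1/2$, so $\pi(x)\ge F(2\Gamma|x)/2\ge c$. For $r=0,1$ and **all** real $y$, put
$$S_r(y|x)=\frac1{\pi(x)}\int D^r\,F(y-V|x)\,q(u|x)\,\nu(du),$$
where $D$ and $V$ are read as functions of $u$, and $D^0=1$. The restriction of $(S_0,S_1)$ to $y>0$ is the regression function $S(x)$ of Section 2.2.

For $y>0$, either $y-V\ge y/2$ or $|u|\ge y/2$. Hence (A3), (A4) and Leibniz's rule give
$$|\nabla^kS_r(y|x)|\le Ce^{-\Lambda(y/(2K))},\qquad y\in\mathbb R,\ |k|\le s. \tag{6.1}$$
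So the derivatives of $S$ up to order $s$ are bounded in $\mathcal H$. By the Cauchy–Schwarz inequality,
$$E\{(1+D_i^2)I(W_i>y)\mid X_i\}\le Ce^{-\Lambda(y/(2K))/2}.$$
Since $\Lambda(y/(4K))=2^{-\alpha}\Lambda(y/(2K))$ and $2^{-\alpha}<1/2$, it follows that
$$E(\|T_i\|^2\mid X_i)\le C. \tag{6.2}$$

For complex $z$, define
$$M_r(z|x)=\int D^re^{zV}q(u|x)\,\nu(du),\qquad J(z|x)=\frac1{\pi(x)}\int_{\mathbb R}e^{za}F(a|x)\,da,$$
the latter for $\Re z>0$. By Fubini's theorem,
$$\int_{\mathbb R}e^{zy}S_r(y|x)\,dy=J(z|x)M_r(z|x). \tag{6.3}$$

Put $\beta=(16K)^\rho$. Young's inequality $ta\le\Lambda(a)+\Lambda^*(t)$, for $a,t\ge0$, gives for $|k|\le s$
$$|\nabla^kM_r(z|x)|\le Ce^{\Lambda^*(\lambda\Re z)}\quad(z\in\mathbb C),\qquad|\nabla^kJ(z|x)|\le Ce^{\beta(\Re z)^\rho}\quad(\Re z\ge1). \tag{6.4}$$
For real $t\ge1$, integrating only up to $a=t^{\rho-1}$ gives
$$J(t|x)\ge F(a|x)\,e^{ta}/t\ge e^{\Lambda^*(t)}/(\Gamma t). \tag{6.5}$$

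Now take a second model in $\mathcal M$, marked by tildes. Let $\Delta_r=S_r-\tilde S_r$, and let $\Delta(x)=S(x)-\tilde S(x)\in\mathcal H$. Define
$$Z(z|x)=M_1\tilde M_0-M_0\tilde M_1,$$
$$B(z|x)=\int_{-\infty}^0e^{zy}\{\Delta_1(y|x)\tilde M_0-\Delta_0(y|x)\tilde M_1\}\,dy,$$
$$\mathcal E(z|x)\phi=\int_0^\infty e^{zy}\{\phi_1(y)\tilde M_0-\phi_0(y)\tilde M_1\}\,dy,\qquad\phi\in\mathcal H,$$
with every $M_r$ and $\tilde M_r$ evaluated at $(z|x)$. By (6.3), the transform of $\Delta_r$ is $JM_r-\tilde J\tilde M_r$. The terms in $\tilde J$ cancel, leaving
$$J(z|x)Z(z|x)-B(z|x)=\mathcal E(z|x)\Delta(x),\qquad Z(0|x)=\theta(x)-\tilde\theta(x). \tag{6.6}$$

From (6.1), (6.4) and the Cauchy–Schwarz inequality, for $|k|\le s$ and fixed $\phi\in\mathcal H$,
$$|\nabla^kZ|\le Ce^{2\Lambda^*(\lambda\Re z)},\qquad|\nabla^kB|\le Ce^{\Lambda^*(\lambda\Re z)},\qquad|\nabla^k\mathcal E\phi|\le C\|\phi\|e^{\beta(\Re z)^\rho}. \tag{6.7}$$
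The first bound holds for all $z$, and the others for $\Re z\ge1$.

The data control $\Delta(x)$. The term $B$ comes from the unobserved region, and we know only that it grows more slowly than $J$. The next two lemmas show that this is enough.

### 6.3 Two Lemmas

Call a triple $(Z,B,J)$ of functions of $z$ *admissible*, with constant $C_0\ge1$, if $Z$ is entire, $B$ is analytic on $\Re z>0$, and
$$|Z(z)|\le C_0e^{2\Lambda^*(\lambda\Re z)}\quad(z\in\mathbb C),\qquad|B(z)|\le C_0e^{\Lambda^*(\lambda\Re z)}\quad(\Re z\ge1),$$
$$|J(z)|\le C_0\quad(\Re z=1),\qquad|J(t)|\ge e^{\Lambda^*(t)}/(C_0t)\quad(t\ge1).$$
For $\ell\ge0$ and any $\beta\ge1$, consider the inequality
$$|J(z)Z(z)-B(z)|\le C_0\exp\{-\ell+\beta(\Re z)^\rho\}. \tag{6.8}$$
We use only the maximum principle and the sub-mean value inequality for subharmonic functions (Ransford, 1995).

**Lemma 6.1.** *Let $0<\delta<1$ and $R_0\ge1$. There are $R\ge R_0$ and $\lambda_*\in(0,1)$, depending only on $(\rho,\beta,\delta,R_0)$, with the following property. If $\lambda\le\lambda_*$, the triple is admissible, and (6.8) holds whenever $\Re z\ge1$ and $|z|\le R\ell^{1/\rho}$, then*
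$$|Z(z)|\le Ce^{-(1-\delta)\ell}\qquad\text{for }|z|\le R_0\ell^{1/\rho}.$$
*Here $C$ depends only on $(\rho,\beta,\delta,R_0,C_0)$.*

*Proof.* Choose $\sigma\in(0,1/2]$ with $\beta(2\sigma)^\rho<\delta/2$. Then choose $N\ge2R_0$ so large that
$$\frac7{\log N}<\Lambda^*(\sigma),\qquad\frac{2\log(7+8R_0/\sigma)}{\log N}\le\frac\delta2. \tag{6.9}$$
Set $R=2N$ and $\lambda_*=1/(4R)$. For bounded $\ell$ the conclusion follows from admissibility, so let $\ell$ be large. All $o(1)$ terms are uniform over the triples as $\ell\to\infty$.

Write $z=1+\ell^{1/\rho}\zeta$, and put $u(\zeta)=\ell^{-1}\log|Z(z)|$ and $v(\zeta)=\ell^{-1}\log|B(z)|$. These functions are subharmonic. If $|\zeta|\le N$, then $|z|\le R\ell^{1/\rho}$. Hence $u\le1$ on this disc, and $v\le1$ on its right half.

Let $I=[\sigma,2\sigma]$ and $w=2\zeta/\sigma-3$. Define $g(\zeta)=\log|\omega|$, where $\omega+\omega^{-1}=2w$ and $|\omega|\ge1$. This function is continuous, nonnegative, zero on $I$ and harmonic off $I$. Since $|w|\le|\omega|\le2|w|+1$, we have $g\ge\log N$ on $|\zeta|=N$, and $g\le\log(7+4|\zeta|/\sigma)$ everywhere. Put $\mu=\max(-1,\max_Iu)$. The maximum principle on the disc with $I$ removed gives
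$$u\le\mu+2g/\log N\qquad(|\zeta|\le N). \tag{6.10}$$

Suppose that $\mu\ge-1+\delta/2$. By (6.8) and the choice of $\sigma$, we have $|JZ-B|\le e^{\ell\mu}$ on the part of the disc where $0\le\Re\zeta\le2\sigma$. On the diameter $\Re\zeta=0$ we have $|J|\le C_0$, so (6.10) yields
$$v\le\mu+2g/\log N+o(1).$$
The same bound holds on the right semicircle, where $v\le1$. On the closed right half-plane, $g\le\log(9|1+\zeta/\sigma|)$, and this majorant is harmonic. The maximum principle on the half-disc, with $2\log27<7$, now gives $v\le\mu+7/\log N+o(1)$ on $I$.

On $I$ we also have $\ell^{-1}\log|J|\ge\Lambda^*(\sigma)-o(1)$ and $|Z|\le(|B|+e^{\ell\mu})/|J|$. Therefore
$$\mu=\max_Iu\le\mu+7/\log N-\Lambda^*(\sigma)+o(1),$$
which contradicts (6.9) for large $\ell$.

Hence $\mu<-1+\delta/2$. If $|z|\le R_0\ell^{1/\rho}$, then $|\zeta|\le2R_0$, and (6.9) and (6.10) give $u\le-1+\delta$. ∎

**Lemma 6.2.** *Let $\rho\le2$ and $\lambda<1$. There are $\gamma,\beta'>0$, depending only on $(\rho,\lambda,\beta)$, with the following property. If the triple is admissible and (6.8) holds with $\ell>0$ for all real $z\ge1$, then*
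$$|Z(t)|\le C\exp(-\gamma\ell+\beta't^\rho)\qquad\text{for all }t\ge0.$$
*Here $C$ depends only on $(\rho,\lambda,C_0)$.*

*Proof.* Put $T=(\ell/\beta)^{1/\rho}$ and $a=(1-\lambda^\rho)/(2\rho)\in(0,1)$. For $1\le t\le T$, (6.8) gives $|JZ-B|\le C_0$, so $|Z(t)|\le2C_0^2te^{-2at^\rho}$. Thus $|Z(t)|\le C_1e^{-at^\rho}$ on $[0,T]$ for some $C_1\ge C_0$. The subharmonic function $u(\zeta)=T^{-\rho}\log(|Z(T\zeta)|/C_1)$ satisfies
$$u(\zeta)\le2|\Re\zeta|^\rho\quad(\zeta\in\mathbb C),\qquad u(t)\le-at^\rho\le-at^2\quad(0\le t\le1).$$

On the unit quarter-disc in the first quadrant, write $\zeta^2=re^{i\varphi}$ with $0<\varphi<\pi$. Consider the bounded harmonic functions
$$\Psi=\frac a\pi\,\Im\{\zeta^2(\log\zeta^2-i\pi)\}=\frac{ar}\pi\{\sin\varphi\,\log r-(\pi-\varphi)\cos\varphi\},$$
$$\chi=\frac2\pi\arg\frac{1+\zeta^2}{1-\zeta^2}=\frac2\pi\arctan\frac{2r\sin\varphi}{1-r^2}.$$
We have $\Psi=-a\zeta^2$ on the real side, $\Psi=0$ on the imaginary side, and $\Psi\ge-1$ on the arc. The function $\chi$ is $0$ on both sides and $1$ on the arc. Hence $u\le\Psi+3\chi$ on the boundary away from the corners. Since $u$ is bounded above, the inequality holds inside as well.

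Take $r=r_0=\exp(-3-15/a)$. There $3\chi\le15r_0\sin\varphi/\pi$, so
$$u\le-\frac{ar_0}\pi\{3\sin\varphi+(\pi-\varphi)\cos\varphi\}\le-\frac{ar_0}\pi\cos(\varphi/2).$$
For the last step, the expression in braces is at least $1$ when $\varphi\le\pi/2$, and at least $2\sin\varphi\ge\cos(\varphi/2)$ otherwise. The same argument applies in the fourth quadrant.

Put $t_0=\sqrt{r_0}$ and $c_0=at_0/\pi$. We have shown that $u\le-c_0\Re\zeta$ on the boundary of the right half-disc of radius $t_0$, and hence inside it. Therefore
$$u(\zeta)\le-c_0(\Re\zeta)_++2(\Re\zeta)_-^\rho\qquad(|\zeta|\le t_0).$$
The mean of the right side over the circle $|\zeta|=t$ is at most $-c_0t/\pi+t^\rho$. Since $\rho>1$, this is negative for some $t<t_0/2$. By continuity, there are $\gamma_1,t_1>0$ such that the mean is at most $-\gamma_1$ when the center is moved to any point of $[0,t_1]$.

The sub-mean value inequality gives $u\le-\gamma_1$ on $[0,t_1]$. Hence $u(t)\le-\gamma_1+\beta't^\rho$ for all $t\ge0$, where $\beta'=2+\gamma_1t_1^{-\rho}$. This is the claim with $\gamma=\gamma_1/\beta$. ∎

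### 6.4 The Stochastic Bound

Let $z_p(x)$ be the vector of monomials of degree at most $p$. Let $\Omega_n$ be the event that, for every $m\le\bar m$, the eigenvalues of
$$(nb_m^d)^{-1}\sum_{|X_i|\le b_m}z_p(X_i/b_m)z_p(X_i/b_m)^T$$
lie in $[c,C]$. By (A1) and Bernstein's inequality applied to each entry,
$$P(\Omega_n^c)\le C(\bar m+1)e^{-cnh^d}\le C/n.$$
Since $\nabla^k\theta$ is bounded on $\mathcal M$, the event $\Omega_n^c$ contributes at most $C/n$ to the risk. We work on $\Omega_n$ from now on.

The coefficient of each monomial $(x/b_m)^k$ in $\Pi_m\phi$ is a weighted sum of at most $Cnb_m^d$ values. The weights depend only on the design and are bounded by $C/(nb_m^d)$. Also, $\Pi_m$ reproduces polynomials of degree $p$.

For $|k|=j\le p$, put $L_m\phi=\nabla^k(\Pi_m\phi)(0)$, and let $[\phi]$ be the supremum of the derivatives of $\phi$ of order $s$. For complex-valued or $\mathcal H$-valued $\phi$, these facts and Taylor's theorem give
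$$\|L_m\phi\|\le Cb_m^{-j}\|\Pi_m\phi\|_m\le Cb_m^{-j}\|\phi\|_m, \tag{6.11}$$
$$\|\Pi_m\phi-\phi\|_m\le Cb_m^s[\phi],\qquad\|L_m\phi-\nabla^k\phi(0)\|\le Cb_m^{s-j}[\phi]. \tag{6.12}$$

For the true $S$, independence and (6.2) give
$$E\big(\|\Pi_m\{T_i-S(X_i)\}\|_m^2\mid X_1,\dots,X_n\big)\le Ce_m^2.$$
Since $\sum_m(m+1)^{-2}<\infty$, the variable $\Xi=2Q_n(S)+1$ satisfies $E(\Xi I_{\Omega_n})\le C$.

Let the second model in Section 6.2 be the one selected by the estimator. The triangle inequality gives $\|\Pi_m\Delta\|_m\le\Xi(m+1)e_m$. **We now divide $\Delta$, $Z$ and $B$ by $\Xi\ge1$ and keep the same symbols.** The first identity in (6.6) and the bounds (6.7) remain valid, and
$$\|\Pi_m\Delta\|_m\le(m+1)e_m,\qquad\theta-\hat\theta=\Xi\,Z(0|\cdot). \tag{6.13}$$
It therefore suffices to bound $|\nabla^kZ(0|0)|$ by a deterministic quantity.

Write $\bar b=b_{\bar m}$ and $\bar e=e_{\bar m}$. The definition of $\bar m$ gives $\bar b^{\,s+1/2}\le\bar e\le C\bar b^{\,s+1/2}$ and $\bar m\le C\log n$. By (6.11)–(6.13),
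$$\|\Delta\|_{\bar m}\le C\bar b^{\,s},\qquad\|\nabla^k\Delta(0)\|\le C\bar b^{\,s-|k|}\quad(|k|\le p). \tag{6.14}$$

### 6.5 Proof of Theorem 3.1

A single application of Lemma 6.1 loses a power of $n$. We avoid this loss by applying the lemma to differences between neighboring bandwidths, which smoothness already makes small.

Fix $0<\delta<d/\{(2s+1)(2s+d)\}$. Then
$$s\delta\le\tfrac12,\qquad\delta\big(s+\tfrac d2\big)<\tfrac d2,\qquad(1-\delta)\frac{s+1/2}{2s+d+1}>\frac s{2s+d}. \tag{6.15}$$
Let $(R',\lambda')$ be given by Lemma 6.1 with $R_0=1$, and $(R'',\lambda'')$ by the same lemma with $R_0=2R'$. Put $\lambda_0=\min(\lambda',\lambda'')$. This depends only on $(d,p,\alpha,K)$.

*Step 1: a preliminary bound.* Let $\ell_1=s\log(1/\bar b)$ and $|x|\le\bar b$. The triple $(Z,B,J)(\cdot|x)$ is admissible by (6.4), (6.5) and (6.7). By (6.6) and (6.14), it satisfies (6.8) with $\ell=\ell_1$ for all $\Re z\ge1$. Lemma 6.1 gives
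$$|Z(z|x)|\le C\bar b^{\,s(1-\delta)}\le C\bar b^{\,s-1/2}\qquad\text{on }\mathcal D=\{|z|\le2R'\ell_1^{1/\rho}\}.$$

*Step 2: freezing the coefficients.* Let $z\in\mathcal D$ with $\Re z\ge1$, and let $|x|\le\bar b$. By (6.4) and (6.7), $J$ and $\mathcal E$ are Lipschitz in $x$ with constant $Ce^{\beta(\Re z)^\rho}$. So (6.6), (6.14) and Step 1 give
$$|J(z|0)Z(z|x)-B(z|x)-\mathcal E(z|0)\Delta(x)|\le C\bar b^{\,s+1/2}e^{\beta(\Re z)^\rho}.$$
Apply $L_m$ in the variable $x$. Using (6.11), (6.13) and $\bar b^{\,s+1/2}\le\bar e\le e_m$, we get
$$|J(z|0)\,L_mZ(z)-L_mB(z)|\le Cb_m^{-j}(m+1)e_m\,e^{\beta(\Re z)^\rho}. \tag{6.16}$$
Every $\ell$ used below satisfies $0\le\ell\le\log(1/\bar e)\le2\ell_1$. Hence $\mathcal D$ contains the disc of radius $R'\ell^{1/\rho}$, and Lemma 6.1 is available with $R_0=1$.

*Step 3: neighboring bandwidths.* For $m<\bar m$, put
$$Z_m=\frac{(L_m-L_{m+1})Z}{(m+1)\,b_m^{s-j}},\qquad B_m=\frac{(L_m-L_{m+1})B}{(m+1)\,b_m^{s-j}} .$$
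By (6.7) and (6.12), the triple $(Z_m,B_m,J(\cdot|0))$ is admissible with a constant free of $m$ and $n$. By (6.16), it satisfies (6.8) with
$$e^{-\ell}=e_m/b_m^s=2^{-m(s+d/2)}.$$
Lemma 6.1 yields
$$|(L_m-L_{m+1})Z(0)|\le C(m+1)\,b_m^{s-j}\,2^{-(1-\delta)m(s+d/2)}\le Ch^{s-j}(m+1)\,2^{-m\{d/2-\delta(s+d/2)\}} .$$
By (6.15), the sum over $m$ is at most $Ch^{s-j}$.

*Step 4: the largest and smallest bandwidths.* Apply Lemma 6.1 to $\bar b^{\,j}L_{\bar m}Z/(\bar m+1)$ and $\bar b^{\,j}L_{\bar m}B/(\bar m+1)$, with $e^{-\ell}=\bar e$. Admissibility follows from (6.7) and (6.11), and (6.8) follows from (6.16). Thus
$$|L_{\bar m}Z(0)|\le C(\bar m+1)\,\bar b^{\,-j}\,\bar e^{\,1-\delta}\le Ch^{s-j},$$
where we used $\bar b\ge h$ and the last inequality in (6.15). Finally, (6.12) gives $|\nabla^kZ(0|0)-L_0Z(0)|\le Ch^{s-j}$.

Adding the bounds of Steps 3 and 4 gives $|\nabla^kZ(0|0)|\le Ch^{s-j}$. With (6.13), this proves the upper bound.

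*Lower bound.* Let $X$ be uniform, let $P(A>a\mid X)=e^{-\Lambda(a)}$, and let $U=(D,0)$ with $D$ Bernoulli with mean $\theta(X)$. No truncation occurs. Compare $\theta\equiv1/2$ with $\theta(x)=1/2+h^s\psi(x/h)$, where $\psi$ is smooth, supported in $[-1,1]^d$, bounded by $1/4$, and $\nabla^k\psi(0)\ne0$.

Both models lie in $\mathcal M$ for large $\Gamma$. The Kullback–Leibler divergence between the laws of the samples is at most $Cnh^{2s+d}=C$, and the targets differ by $ch^{s-j}$. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ∎

### 6.6 Proof of Theorem 3.2

Here $\rho\le2$. If two models give the same law of the data, then $\Delta(x)=0$ in $\mathcal H$ for almost every $x$, and for all $x$ by continuity. By (6.6), Lemma 6.2 applies with every $\ell$. Hence $Z(0|x)=0$, which proves identification.

For the rate, we show by induction on $|k|\le p$ that
$$|\nabla^kZ(t|0)|\le Cn^{-\gamma_k}e^{\beta_kt^\rho},\qquad t\ge0, \tag{6.17}$$
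with $\gamma_k,\beta_k>0$ not depending on $\Gamma$. The triple $(\nabla^kZ,\nabla^kB,J)$ at $x=0$ is admissible. Differentiating (6.6) gives
$$J\,\nabla^kZ-\nabla^kB=\nabla^k(\mathcal E\Delta)-\sum_{k'\le k,\ k'\ne k}\binom k{k'}\nabla^{k-k'}J\;\nabla^{k'}Z .$$

At $x=0$ and real $z=t\ge1$, the first term on the right is at most $C\bar b\,e^{\beta t^\rho}$ in modulus, by (6.7) and (6.14). The sum is empty for $k=0$, and otherwise is bounded by (6.4) and the induction hypothesis. So (6.8) holds with $\ell=c'\log n$ and a larger value of $\beta$, where neither $c'>0$ nor this value depends on $\Gamma$. Lemma 6.2 gives (6.17).

Setting $t=0$ and using (6.13) proves the theorem with $\gamma=\min(1,\min_k\gamma_k)$. ∎

### 6.7 Proof of Theorem 3.3

Let $\xi,\xi'$ be independent with $P(\xi>a)=P(\xi'>a)=e^{-\Lambda(a)}$, and let $G_v$ be the law of $v\xi$. Choose $0<v\le1$ with $v<\lambda$, and define $w\ge0$ by $v^\rho+w^\rho=1$. For $a\ge0$,
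$$e^{-\Lambda(a)}\le P(v\xi+w\xi'>a)\le\{1+\Lambda(a)\}e^{-\Lambda(a)}. \tag{6.18}$$
The lower bound is the probability that $v\xi>av^\rho$ and $w\xi'\ge aw^\rho$. For the upper bound, Hölder's inequality gives $\Lambda(v\xi+w\xi')\le\Lambda(\xi)+\Lambda(\xi')$, a sum of two independent standard exponential variables.

For $R\ge1$, let $\varpi$ be the point mass at $-R$ with weight $\eta=e^{-\Lambda(R/v)}$. Let $\vartheta(x)=\exp(t_*+x_1+\dots+x_d)$, where $t_*$ is a point at which the $(j+1)$th derivative of the logistic function is nonzero. We take $U=(V+D,V)$ with $D\in\{0,1\}$. Two models are specified by the following measures. In each, the law of $A$ and the joint law of $(V,D)$ are then normalized to have total mass one.

| | $A$ | $V$ on $\{D=0\}$ | $V$ on $\{D=1\}$ |
|---|---|---|---|
| Model 1 | $G_w*(G_v+\varpi)$ | $G_v$ | $\vartheta(x)\,(G_v+\varpi)$ |
| Model 2 | $G_w*G_v$ | $G_v+\varpi$ | $\vartheta(x)\,(G_v+2\varpi)$ |

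In each model, choose the density of $X$ before truncation proportional to $1/\pi(x)$, so that the sampled $X$ is uniform. Condition (A3) follows from (6.18) and $K>1$. For (A4), take $\nu$ to be the unnormalized law of $U$ with $\vartheta$ replaced by $1$. The density and its derivatives are then bounded uniformly in $R$, and so is the integral in (A4), because $v<\lambda$. Thus both models belong to $\mathcal M$ for a value of $\Gamma$ that does not depend on $R$.

Consider the unnormalized laws of $W=A+V$. On $\{D=0\}$ they coincide. On $\{D=1\}$ they differ by
$$\vartheta(x)\,G_w*\{(G_v+\varpi)^{*2}-G_v*(G_v+2\varpi)\}=\vartheta(x)\,G_w*\varpi*\varpi .$$
Both unnormalized laws of $(W,D)$ give mass at least $1$ to $\{W>0\}$, and $(Y_1,Y_2)=(W+D,W)$. So the total variation distance between the laws of one sampled unit is at most
$$C\eta^2\,P(w\xi>2R). \tag{6.19}$$

In both models $\theta(x)=P(D=1\mid X=x)$. The odds are $\vartheta(x)(1+\eta)$ in Model 1 and $\vartheta(x)(1+2\eta)/(1+\eta)$ in Model 2. The log-odds therefore differ by the constant $\log\{1+\eta^2/(1+2\eta)\}$. By the mean value theorem and the choice of $t_*$, the two values of $\nabla^k\theta(0)$ differ by at least $c\eta^2$ for large $R$.

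If $\lambda>1$, take $v=1$ and $w=0$. Then (6.19) is zero, which proves (b).

If $\lambda\le1$, then $w>0$. Choose $R$ so that $\Lambda(2R/w)=\log n$. By (6.19), the total variation distance between the laws of the whole samples is at most $C\eta^2$, which tends to zero. The two-point bound gives $\mathcal R_n\ge c\eta^2$, and
$$\eta^2=n^{-2\{w/(2v)\}^\alpha}=n^{-\{(v^{-\rho}-1)/2\}^{\alpha-1}} .$$
Taking $v$ sufficiently close to $\lambda$ proves (a). ∎
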